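# Update or Wait over Identical Parallel Servers: Suboptimality of Zero-Wait, and Optimum Freezing for Geometric Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel servers improve the timeliness of status updates, and numerical studies suggest that occasionally freezing transmissions improves it further. We study this question over all causal policies for $N\ge2$ identical non-preemptive servers with generate-at-will updates. With one server, zero-wait (ZW) sampling minimizes the mean Age of Information (AoI) for a large class of service time distributions. We show that a second server changes the answer. In continuous time, ZW is strictly suboptimal for every distribution with a density and a finite exponential moment. In discrete time, with the servers starting together, it is strictly suboptimal for every distribution with finite variance and a mean of at least three slots. For two servers and any bounded, almost everywhere continuous density with compact support in $(0,\infty)$, every sufficiently small fixed freezing period beats ZW. For geometric service times, any $N$, and any nondecreasing age penalty of polynomial growth, we prove that a freezing policy with a monotone, state-dependent timer is exactly optimal. For the mean AoI in this geometric model, we determine exactly when ZW is optimal and show that no fixed positive freezing parameter is.

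## I. Introduction

Monitoring and control applications act on the most recent status update available to them. Age of Information (AoI), the time since that update was generated, is the standard measure of its freshness [1], [2]. When updates can be generated at will, the basic design question is whether an idle server should transmit or wait.

For one non-preemptive server, this question is settled. The zero-wait (ZW) policy can be suboptimal [3], and a threshold policy is optimal [4], [5]. In continuous time, ZW minimizes the mean AoI if and only if the service time $T$ satisfies $\mathbb E[T^2]\le 2\,\mathbb E[T]\operatorname{ess\,inf}T$ [4]. For example, it is optimal when $T$ is uniform on $[1,2]$. The single-server theory has recently been extended to preemption [6].

Parallel servers are harder to treat because packets overtake one another. Scheduling of exogenous arrivals is studied in [7]. The AoI of ZW is computed for dual-queue systems in [8], [9] and for any number of exponential servers in [10]. Statistical bounds for parallel systems are given in [11]. Akar and Ulukus [12] proposed freezing the source after each transmission. A much earlier relative of the problem is the holding of vehicles at a terminal, analyzed by Osuna and Newell [13] for one and two vehicles. Their cost depends on the dispatch times alone, whereas AoI also depends on the deliveries.

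The closest work is that of Feng, Akar, Chen, and Motani [14]. They obtain the AoI distribution of a discrete-time dual-queue system with a fixed freezing parameter $k$. In their examples with identical servers, freezing helps once the mean service time exceeds two or three slots, even when the variance is small. This is at odds with the single-server criterion, and it raises two questions. Does waiting help for every service time distribution? Is freezing the right form of policy? For identical servers, our contributions are as follows.

1. For every $N\ge2$, we prove that ZW is strictly suboptimal in discrete time whenever $\mathbb E[T]\ge3$, $\mathbb E[T^2]<\infty$, and the servers start together (Theorem 1). In continuous time, this holds for every density with a finite exponential moment (Theorem 2).
2. For two servers in continuous time, we compute the gain from a small fixed freezing period and prove that it is positive (Theorem 3). Here the density is assumed bounded, almost everywhere continuous, and compactly supported in $(0,\infty)$.
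3. For any number of geometric servers and any nondecreasing penalty of polynomial growth, we prove that monotone state-dependent freezing is optimal among all causal policies (Theorem 4).
4. For geometric servers and the mean AoI, we give a necessary and sufficient condition for ZW to be optimal, and we show that no fixed $k\ge1$ is optimal (Theorem 5).

We use two standard tools, policy improvement [15] and the vanishing discount method [16]. The new ingredients are an identity for the effect of one freeze, a distribution-free inequality that determines its sign, and a coupling in which two systems cannot overtake each other until a tagged packet is superseded.

Section II gives the model, and Section III analyzes a single freeze. Section IV proves Theorems 1–3, and Section V proves Theorems 4 and 5. Sections VI and VII contain numerical results and conclusions.

## II. System Model and Preliminaries

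A source updates a monitor through $N\ge2$ servers. At any time, it may generate a packet and start it on an idle server. Service cannot be interrupted, receptions are acknowledged instantly, and service times are independent copies of $T$. All servers are idle at time $0$.

The AoI $\Delta(t)$ is $t$ minus the largest generation time received so far. The mean AoI of a causal policy is the limit superior of the time averages of $\mathbb E[\Delta(t)]$. In discrete time, $T\in\{1,2,\ldots\}$, a packet started in slot $t$ is received in slot $t+T$, and its server may restart in that slot.

ZW restarts every server immediately. Fixed freezing with parameter $k$ starts a packet as soon as a server is idle and $k$ time units have passed since the previous start.

Let $f$ be the mass function or density of $T$, let $F$ be its distribution function, and set
$$u=1-F,\qquad \mu=\mathbb E[T]<\infty,\qquad a=\operatorname{ess\,inf}T .$$
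Primes denote independent copies. We write formulas in discrete time, with sums over $y\ge0$. In continuous time, these sums are integrals.

It is convenient to regard each time $s$ as a *query*. The query is answered when the monitor first holds a packet generated at or after $s$. If $D(s)$ denotes its waiting time, then
$$\Delta(t)=\#\{s\le t: D(s)>t-s\},\tag{1}$$
with Lebesgue measure in place of counting in continuous time.

Consider one server that starts at time $0$ and follows ZW. Let $R_s$ be the time from $s$ to its first start at or after $s$. The time this server needs to answer query $s$ has tail
$$\varphi_s(y)=\Pr(R_s+T>y).$$
In particular, $\varphi_s(y)=u(y+s)$ for $s\le0$. Servers that follow ZW are independent, so $\Pr(D(s)>y)$ is the product of their tails.

Let $R$ be independent of $T$, with mass function or density $u(r)/\mu$ on $r\ge0$. Define
$$z(y)=\Pr(T+R>y),\qquad g=\sum_y z(y)^N,\qquad m=\sum_y u(y)^N .$$
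We assume $g<\infty$ throughout. This holds if $\mathbb E[T^2]<\infty$, and hence for all phase-type distributions.

In discrete time, conditioning on the last start before $s$ gives $\Pr(R_s=r)\le u(r)$, so $\varphi_s\le\mu z$ for $s\ge0$. If $T$ is aperiodic, the renewal theorem gives $\varphi_s\to z$. By (1) and dominated convergence, $\mathbb E[\Delta(t)]\to g$ under ZW.

Let $v$ be the tail for a query arriving just after a start. Thus $v(y)=\varphi_1(y)=\Pr(T+T'>y+1)$ in discrete time, and $v(y)=\Pr(T+T'>y)$ in continuous time. For two tails $\alpha$ and $\beta$, set
$$B(\alpha,\beta)=\sum_y\big[\alpha^N-\beta^N-N\beta^{N-1}(\alpha-\beta)\big](y).$$
Every summand is nonnegative by convexity. Finally, let
$$S=g-m+B(u,v),\qquad U=N\sum_t f(t)u(t)^{N-1}.$$
Here $U$ is the probability that the minimum of $N$ service times is attained only once.

## III. Effect of a Single Freeze with General Service Times

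Suppose that all servers are idle in slot $0$ and $\Delta(0)=A$. We compare ZW with the policy that holds one server for one slot and otherwise follows ZW. Let $d(A)$ be the limit, as $K\to\infty$, of the resulting change in $\sum_{t=0}^K\mathbb E[\Delta(t)]$.

**Lemma 1.** *In discrete time with aperiodic $T$,*
$$N\,d(A)=AU+m-g-\sum_{s\ge1}B(\varphi_{s-1},\varphi_s)\le AU-S.\tag{2}$$

*Proof.* The hold replaces one factor $\varphi_s$ by $\varphi_{s-1}$. By (1), the change up to slot $K$ is
$$\sum_{y=0}^{K+A-1}\ \sum_{s=1-A}^{K-y}\varphi_s(y)^{N-1}\big(\varphi_{s-1}(y)-\varphi_s(y)\big).$$
After multiplication by $N$, each term equals $\varphi_{s-1}^N-\varphi_s^N$ minus the corresponding summand of $B(\varphi_{s-1},\varphi_s)$. The first parts telescope to
$$\sum_{y=0}^{K+A-1}u(y-A)^N-\mathbb E[\Delta^{\rm ZW}(K)]\longrightarrow A+m-g .$$
The subtracted parts increase to $\sum_{s>-A}B(\varphi_{s-1},\varphi_s)$. Each of the $A$ terms with $s\le0$ equals $1-U$, which proves the identity. Keeping only the term $s=1$ gives the inequality. ∎

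The next lemma determines the sign of this effect at the smallest possible age, $A=a$.

**Lemma 2.**

*(i) In discrete time, if $\mu\ge3$, then $S>aU$.*

*(ii) In continuous time, if $T$ has a density, then $S>a$. If also $N=2$, then $S>m$.*

*Proof.* Put $\rho_r=\Pr(R>r)$ and $w_r=N\,\mathbb E[v(T+r)^{N-1}]$. Convexity and $z(y)-u(y)=\sum_{t\le y}f(t)\rho_{y-t}$ give
$$S=\sum_y\big[z^N-v^N+Nv^{N-1}(v-u)\big]\ge N\sum_y v^{N-1}(z-u)=\sum_{r\ge0}\rho_rw_r.\tag{3}$$
Write $\nu=\mu-a$, $\theta=\nu/\mu$, and $\psi=v-u$. In discrete time, $\rho_r\ge1-(r+1)/\mu$, with equality for $r<a$. We prove (i) in Cases 1–3 and (ii) in Cases 4 and 5.

*Case 1: $a=1$.* For $t\ge1$, we have
$$v(t)\ge1-F(t)^2\ge u(t)(1+f(1)),\qquad v(t+1)\ge u(t)(1-f(1)).$$
Since $\rho_0\ge2/3$ and $\rho_1\ge1/3$, (3) and Bernoulli's inequality yield
$$S\ge U\big[1+(N-1)f(1)/3\big]>U.$$
Here $U>0$ because $0<f(1)<1$.

*Case 2: $a\ge2$ and $N=2$.* Let $f_2$ and $F_2$ be the mass and distribution functions of $T+T'$. Let $\chi=F-F_2$, so that $T+R$ has mass function $\chi/\mu$. We have
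$$\psi(y)=\chi(y)-f_2(y+1)=\chi(y+1)-f(y+1).$$
Comparing two independent copies of $T+R$ gives $\sum_y z(y)[\chi(y)+\chi(y+1)]=\mu$. Therefore
$$2\sum_y z\psi=\mu-\frac1\mu\sum_y\chi\,(F+F_2)=\mu-\frac1\mu\sum_y(F^2-F_2^2).$$

Set $G=\mu-m=\mathbb E|T-T'|/2$. For independent service times, the last sum equals $\mathbb E\max(T_1+T_1',T_2+T_2')-\mathbb E\max(T_1,T_2)$. This is at most $\mathbb E\max(T,T')=\mu+G$. Moreover, $z-\psi$ equals $1$ for $y<a$ and equals $1-(1+1/\mu)f(a)$ at $y=a$.

Let $\kappa=\sum_tf(t)^2=1-U$. Since $S=\sum(z-\psi)^2+2\sum z\psi-m$, we obtain
$$S-aU\ge2\kappa+\tfrac23G-1+\big(1-(1+1/\mu)f(a)\big)^2 .$$
For $j\ge1$,
$$\Pr(|T-T'|=j)=2\kappa-\sum_{t\in\mathbb Z}(f(t+j)-f(t))^2\le2\kappa-f(a)^2.$$
Consequently,
$$2G\ge\mathbb E\min\big(|T-T'|,\tfrac{12}5\big)\ge\tfrac{12}5-6\kappa+\tfrac95f(a)^2 .$$
Substituting and minimizing over $f(a)$ gives
$$S-aU\ge\tfrac35f(a)^2+\big(1-(1+1/\mu)f(a)\big)^2-\tfrac15\ge\tfrac{27}{107}-\tfrac15>0 .$$

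*Case 3: $a\ge2$ and $N\ge3$.* Let $b=a-1$ and $\Lambda(j)=\sum_{r<j}\rho_r$. The function $\Lambda$ is concave, and $\Lambda(b)=b(1+\theta)/2$. We need three estimates.

First, $v(y)=1$ for $y\le2a-2$. Thus (3) gives
$$S\ge N\,\mathbb E\big[\Lambda\big((b-(T-a))^+\big)\big]\ge\tfrac32(b-\nu).\tag{4}$$

Second, $v(t+b)\ge1-F(t)^2$. Put $\zeta(x)=N(1-x^2)^{N-1}$. For $r<b$,
$$w_r\ge\sum_tf(t)\zeta(F(t-1))\ge\int_0^1\zeta\ge\tfrac85 .$$
The last integral equals $8/5$ at $N=3$, and it is multiplied by $(2N+2)/(2N+1)$ when $N$ increases by one.

Since $2x-x^3\le1.1$ on $[0,1]$, the convex function $N\big((1-1.1x)^+\big)^{(N-1)/2}$ lies below $\zeta$. The trapezoid rule overestimates its integral, so
$$w_{b-1}+w_b\ge\sum_tf(t)\big[\zeta(F(t-1))+\zeta(F(t))\big]\ge\frac{4N}{1.1(N+1)}\ge\frac{30}{11}.$$
Using $\rho_{b-1}\ge\rho_b=\theta$ in (3), we get
$$S\ge\tfrac85(\Lambda(b)-\theta)+\tfrac{30}{11}\theta\ge\tfrac45b(1+\theta)+\tfrac98\theta.\tag{5}$$

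Third, let $p_t=u(t-1)^{N/2}-u(t)^{N/2}$. Convexity gives $U\le\sum_t2u(t)^{N/2}p_t=1-\sum_tp_t^2$. The density $\hat p(x)=p_{a+\lfloor x\rfloor}$ on $[0,\infty)$ has mean $\ell\le\nu+1/2$. By Cauchy–Schwarz,
$$2\ell\le\int_0^\infty(3\ell-x)^+\hat p(x)\,dx\le\Big(9\ell^3\sum_tp_t^2\Big)^{1/2}.$$
Hence
$$aU\le a-\frac{8a}{18\nu+9}.\tag{6}$$

If $\nu\le b/3$, then (4) and (6) give $S\ge b>aU$. Suppose instead that $\nu>b/3$, which is equivalent to $b(4\theta-1)>-3\theta$. By (5) and (6),
$$S-aU\ge\frac{b(4\theta-1)}5+\frac{9\theta}8-1+\frac{8}{18\theta/(1-\theta)+9/a}.$$
For $\theta\ge1/4$, use $b\ge1$ and $a\ge2$. The right side is then at least
$$\frac{2079\theta^2-1243\theta+208}{360(1+3\theta)},$$
which is positive because the numerator has negative discriminant. For $\theta<1/4$, we have $a=\mu(1-\theta)>2$, so $a\ge3$. The right side is then at least
$$\frac{21\theta}{40}-1+\frac{8(1-\theta)}{3+15\theta}.$$
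This function decreases on $[0,1/4]$ and equals $29/1440$ at $1/4$.

*Case 4: continuous time and $N\ge3$.* If $a=0$, then $S\ge g-m>0$. Otherwise, put $\Lambda(x)=\int_0^x\rho_r\,dr$, so that $\Lambda(a)=a(1+\theta)/2$.

For $r\le a$, we have $v(t+r)\ge1-F(t)^2$, and hence $w_r\ge8/5$. Thus $S\ge\frac45a(1+\theta)$, which exceeds $a$ if $\theta>1/4$.

Also, $v=1$ on $[0,2a]$. The argument for (4) gives $S\ge\frac32(1+\theta)(a-\nu)$. If $\theta\le1/4$, then $\nu\le a/3$, and this bound is at least $(1+\theta)a>a$.

*Case 5: continuous time and $N=2$.* Since $m\ge a$, it suffices to prove $S>m$. Now $\psi/\mu$ is the density of $T+R$, so $2\int z\psi=\mu$. With $\xi=v-z$, it follows that
$$S-m=\int_0^\infty\big(uF-2u\xi+\xi^2\big)\,dy .$$
Choose $y_0$ with $u(y_0)=1/2$. The integrand equals $(u-\xi)^2+u(F-u)$, so its integral over $y>y_0$ is positive.

For $y\le y_0$, we use $\xi(y)\le1-z(y)=\int_0^yf(t)\Pr(R\le y-t)\,dt$. Write $M(s,t)=\int_s^tu$. For $t\le y\le y_0$, we have $M(y-t,y)\ge t/2\ge M(0,t)/2$. Therefore
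$$\mu\Pr(R\le y-t)=M(0,y-t)\le M(t,y)+M(0,t)/2,$$
and
$$\int_t^{y_0}2u(y)\Pr(R\le y-t)\,dy\le\frac{M(t,y_0)\,M(0,y_0)}{\mu}\le M(t,y_0).$$
Integrating against $f(t)\,dt$ gives $\int_0^{y_0}2u\xi\le\int_0^{y_0}uF$. Hence $S>m$. ∎

## IV. Suboptimality of Zero-Wait for Multi-Queue Status Update Systems

### A. Discrete Time

**Theorem 1.** *In discrete time, suppose that $N\ge2$, $3\le\mu<\infty$, and $g<\infty$. Then ZW, started with all servers idle, does not minimize the mean AoI. If $T$ is aperiodic, it is strictly improved by holding one server for one slot whenever all servers are idle and the AoI equals $a$.*

*Proof.* Suppose first that $T$ is aperiodic. Call a slot a *reset* if all servers are idle and the AoI is $a$. Start from a reset with a hold, and follow ZW afterwards. Let $L$ be the time to the next reset, and let $C$ be the AoI accumulated before it.

Under ZW, the residual service times form a product of aperiodic, irreducible, positive recurrent chains. The product chain therefore reaches $(0,\ldots,0)$ from $(0,\ldots,0,1)$, and returns there, in finite mean time. Each excursion from $(0,\ldots,0)$ ends in a reset with probability at least $f(a)^N$. Wald's identity gives $\mathbb E[L]<\infty$.

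Let $E(K)=\sum_{0\le t<K}(\mathbb E[\Delta^{\rm ZW}(t)]-g)$, computed from a reset. The corresponding sum after a hold is
$$\mathbb E\sum_{t<\min(K,L)}(\Delta(t)-g)+\mathbb E[E(K-L)].$$
The increments of $E$ are bounded and tend to zero. Thus $\mathbb E[E(K-L)]-E(K)\to0$ by dominated convergence, and $\mathbb E[C]-g\,\mathbb E[L]=d(a)$.

The stated policy repeats this cycle. By the renewal-reward theorem, its mean AoI is
$$g+\frac{d(a)}{\mathbb E[L]},\tag{7}$$
which is less than $g$ by Lemmas 1 and 2.

Now suppose that $T$ has span $\ell>1$. Along each residue class $s\equiv j \pmod\ell$, the tails $\varphi_s$ converge to a limit $z_j$. These limits are distinct, and their average is $z$. By strict convexity, ZW has mean AoI $\ell^{-1}\sum_j\sum_yz_j^N>g$. Giving the servers independent uniform initial delays in $\{0,\ldots,\ell-1\}$ attains $g$. ∎

The common start matters only in the periodic case. Some lower bound on $\mu$ is necessary, as Theorem 5 will show.

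### B. Continuous Time

Assume that $T$ has a density and a finite exponential moment. The law of $R_s$ then converges to that of $R$ exponentially fast in total variation [17, Ch. VII, Sec. 2].

Under any policy, the expected number of starts in a unit interval is uniformly bounded. Residual service times therefore have uniformly exponential tails. Combining these two facts gives, for some $C,\varepsilon>0$,
$$|\varphi_s(y)-z(y)|\le Ce^{-\varepsilon(s+y)},\qquad s,y\ge0.\tag{8}$$
In particular, ZW has mean AoI $g$.

Suppose that all servers are idle with AoI $A$, and one server is held for time $\delta$. The change in the total expected waiting time of the queries is
$$H(A,\delta)=\int_{-A}^\infty\!\!\int_0^\infty\varphi_s^{N-1}(\varphi_{s-\delta}-\varphi_s)\,dy\,ds .$$
By (8), $|\varphi_{s-\delta}-\varphi_s|$ is integrable over this region. Since $\int\varphi_s^N\,dy=m-s$ for $s\le0$, the telescoping in Lemma 1 gives
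$$N\,H(A,\delta)=\delta(A+m-g)+\frac{\delta^2}2-\int_{-A}^\infty B(\varphi_{s-\delta},\varphi_s)\,ds.\tag{9}$$

We also need to add up the effects of several holds. Suppose that a policy departs from ZW only through a bounded number of non-overlapping holds, of uniformly bounded length, decided before time $K$. Let $\Gamma_i$ be the conditional expected effect of the $i$th hold, given the history, when ZW is followed afterwards. Inserting the holds one at a time gives
$$\int_{-\Delta(0)}^K\mathbb E[D(s)]\,ds=gK+\mathbb E\sum_i\Gamma_i+O(1).\tag{10}$$
The error is uniform in $K$, because (8) and the bound on residual times give $\int_K^\infty|\mathbb E[D(s)]-g|\,ds=O(1)$.

By (1), the left side of (10) is at least $\int_0^K\mathbb E[\Delta(t)]\,dt$. When $T$ is bounded, the two differ by $O(1)$.

**Theorem 2.** *In continuous time, suppose that $N\ge2$ and that $T$ has a density and a finite exponential moment. Then ZW does not minimize the mean AoI.*

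*Proof.* As $\delta\downarrow0$, we have $\varphi_{s-\delta}(y)\to u(y)$ and $\varphi_s(y)\to v(y)$, uniformly over $0<s<\delta$. Keep only this range in the last term of (9). Fatou's lemma and Lemma 2 give
$$\limsup_{\delta\downarrow0}\frac{NH(a,\delta)}{\delta}\le a-S<0.$$
Fix $\delta$ with $H(a,\delta)<0$.

Call a service completion a *trigger* if the AoI just after it is at most $a+\eta$ and every other server started its current packet within the last $\eta$ time units. A server with elapsed time $e\le\eta$ contributes a tail within $F(e)$ of $\varphi_{s+e}$. As $e\to0$, this tail converges to $\varphi_s$ locally in measure.

At a trigger, the effect of holding the completing server for time $\delta$ is given by the integral defining $H$, with the product of these tails replacing $\varphi_s^{N-1}$. The integrand is nonnegative for $s<0$, so the effect is at most its value at $A=a+\eta$. By dominated convergence, we can fix $\eta>0$ such that $u(\eta)>0$ and the effect is at most $H(a,\delta)/2$ at every trigger.

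Our policy holds at the first trigger, if there is one, in each window $[jL,jL+\eta]$, $j\ge1$. Otherwise it follows ZW.

A trigger occurs in a window if every server completes a packet there and its last such packet had service time at most $a+\eta$. For one stationary server, this event has probability at least $\eta F(a+\eta)u(\eta)/\mu>0$. At time $(j-1)L+\eta+\delta$, all residual times are below a fixed constant with probability at least $1/2$. From then until the next hold, the servers evolve independently.

For large $L$, convergence to stationarity therefore gives a trigger probability of at least some $p_0>0$ in every window. By (10), the mean AoI is at most $g+p_0H(a,\delta)/(2L)<g$. ∎

For two servers, the improvement can be obtained without consulting the AoI.

**Theorem 3.** *Let $N=2$, and let $T$ have a bounded, almost everywhere continuous density with compact support in $(0,\infty)$. As $k\downarrow0$, the mean AoI of fixed freezing is*
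$$g-\frac{S-m}{2\mu^2}\,k^2+o(k^2),\qquad\text{with } S-m>0.$$

*Proof.* The sign follows from Lemma 2. We first expand (9), where now $B(\alpha,\beta)=\int(\alpha-\beta)^2$.

The range $s<0$ contributes $O(\delta^2)$, and the range $0<s<\delta$ contributes $\delta B(u,v)+o(\delta)$. For $s>\delta$, boundedness of $f$ and of the renewal density gives $|\varphi_{s-\delta}-\varphi_s|\le C\delta$. The integral of this difference over $s>\delta$ and $y\ge0$ tends to zero, by (8) and continuity of translation in $L^1$. That range therefore contributes $o(\delta)$. Uniformly for bounded $A$,
$$2H(A,\delta)=\delta(A-S)+o(\delta).\tag{11}$$

Take $k<a/2$. At a start, let $T$ be the new service time and let $r$ be the residual time of the other server. The next start occurs after $X=\max(k,\min(r,T))$, and the residual time at that start is $\max(r,T)-X$.

That next start is followed by a hold exactly when $e=|r-T|<k$. Measured from it, one server's restart is moved from $e$ to $k$, and the monitor then holds the packet generated at $-A$, where $A=\min(r,T)$. The effect of the hold is $H(A,k)-H(A,e)$. By (11), the expected effect given $r$ is
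$$\tfrac12\,\mathbb E\big[(k-|r-T|)^+(\min(r,T)-S)\big]+o(k^2),\tag{12}$$
uniformly in $r$. After division by $k^2$, (12) is bounded. It tends to $f(r_0)(r_0-S)/2$ when $k\to0$ and $r$ tends to a continuity point $r_0$ of $f$.

Consider the expected counting measure of the values of $r$ at starts in $[0,K]$, divided by $K$. Let $\pi_k$ be a weak limit of these measures along horizons attaining the limit superior in the mean AoI. The transition above is continuous in $(r,k)$. Hence $\pi_k$ is invariant and satisfies $\int\mathbb E[X\mid r]\,\pi_k(dr)=1$. Every limit point as $k\to0$ has the same properties for $k=0$.

For $k=0$, the servers are independent renewal processes. From any initial law, starts occur at long-run rate $2/\mu$ and see a residual time distributed as $R$. The limit point is therefore $2u(r)\,dr/\mu^2$. By (10) and (12), the coefficient of $k^2$ is
$$\frac1{\mu^2}\int u(r)f(r)(r-S)\,dr=\frac{m-S}{2\mu^2}.\qquad∎$$

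## V. Optimum Freezing Policy with Geometric Service Times

We return to discrete time and take $f(t)=pq^{t-1}$, where $0<p<1$ and $q=1-p$. A slot costs $\omega(\Delta(t))$ plus $\lambda\ge0$ for each packet started. The penalty $\omega$ is nonnegative, nondecreasing, and polynomially bounded. This covers all moments of the AoI and the probability of exceeding a deadline.

When $n$ packets are in service, write $\boldsymbol\gamma=(\gamma_0,\ldots,\gamma_n)$. Here $\gamma_0$ is the generation time of the monitor's freshest packet, and $\gamma_1,\ldots,\gamma_n$ are those of the packets in service.

**Theorem 4.** *In this model, there are functions $\Theta_n:\mathbb Z^{n+1}\to\mathbb Z\cup\{\infty\}$, $0\le n<N$, with the following properties.*

*(a) Each $\Theta_n$ is nondecreasing in every argument. Moreover, $\Theta_n(\boldsymbol\gamma+\mathbf1)=\Theta_n(\boldsymbol\gamma)+1$ and $\Theta_n(\boldsymbol\gamma)\ge\max_j\gamma_j$.*

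*(b) Each $\Theta_n$ is symmetric in $\gamma_1,\ldots,\gamma_n$ and is unchanged when $\gamma_j$ is replaced by $\max(\gamma_j,\gamma_0)$.*

*(c) The following rule minimizes the long-run average cost over all causal policies. With $n<N$ packets in service, start another in slot $t$ if and only if $t\ge\Theta_n(\boldsymbol\gamma)$, and repeat the test after each start.*

The latest start occurred at $\max_j\gamma_j$. Thus the optimal policy freezes for $\Theta_n(\boldsymbol\gamma)-\max_j\gamma_j$ slots, and its timer changes only at starts and receptions.

*Proof.* Use the ages $\boldsymbol x=t\mathbf1-\boldsymbol\gamma$ as the state. Allow them to be nonnegative reals, and interpolate $\omega$ linearly. Let $\boldsymbol x^+$ be the random state at the beginning of the next slot if no further packet is started.

For a discount factor $\beta<1$ and a horizon $K$, define $V^0=0$ and
$$W_n^K(\boldsymbol x)=\omega(x_0)+\beta\,\mathbb E[V^{K-1}(\boldsymbol x^+)],\qquad V_n^K(\boldsymbol x)=\min\{W_n^K(\boldsymbol x),\ \lambda+V_{n+1}^K(\boldsymbol x,0)\},$$
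with $V_N^K=W_N^K$. An optimal rule, which we call greedy, starts a packet exactly when
$$\Psi_n^K(\boldsymbol x):=W_n^K(\boldsymbol x)-V_{n+1}^K(\boldsymbol x,0)\ge\lambda .$$
In Steps 1 and 2, we prove by induction on $K$ that $\Psi_n^K$ is nondecreasing in every coordinate. For $K=1$, it is zero.

*Step 1: Differentiation.* Fix all coordinates except $x_i$, and tag the corresponding packet. A *plan* specifies the number of starts in each slot as a function of the reception history. There are finitely many plans. Neither their feasibility nor the probabilities of their histories depend on $\boldsymbol x$.

The cost of each plan is continuous and piecewise linear in $x_i$. Outside a locally finite set, its derivative is
$$\mathbb E\sum_{t<K}\beta^t\,\omega'(x_i+t)\,\mathbf 1\{\sigma\le t<\tau\}.\tag{13}$$
Here $\sigma$ is the reception time of the tagged packet, with $\sigma=0$ for $i=0$. The time $\tau$ is the first at which the monitor holds a younger packet.

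Both $W_n^K(\boldsymbol x)$ and $V_{n+1}^K(\boldsymbol x,0)$ are minima over plans. Outside a further locally finite set, their derivatives are given by (13) for any minimizing plan.

*Step 2: Coupling.* Run two systems from $\boldsymbol x$. System I starts a packet in slot $0$ and then acts greedily. System II starts nothing in slot $0$ and acts greedily from slot $1$. Their plans attain $V_{n+1}^K(\boldsymbol x,0)$ and $W_n^K(\boldsymbol x)$, respectively.

Give each initial packet the same reception time in both systems. Give the $j$th new packet the same service time in both, regardless of when it starts.

We claim that, by the end of every slot $t<\tau^{\rm I}$, System I has started at least as many packets as System II. This holds for $t=0$. Suppose that it holds before a slot $t$ with $1\le t<\tau^{\rm I}$.

No new packet has been received in System I by slot $t$. The same is then true in System II, whose packets started no earlier. The two systems thus have the same AoI and the same surviving initial packets.

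Suppose that System I ends slot $t$ with $\ell$ new packets and System II ends it with more. System II began the slot with at most $\ell$. It therefore chose to start a packet in a state with exactly $\ell$ new packets. System I declined to do so in a state of the same dimension whose ages are all at least as large. This contradicts the induction hypothesis for $\Psi^{K-t}$ and proves the claim.

It follows that $\tau^{\rm I}\le\tau^{\rm II}$ within the horizon. Indeed, any reception in System II before $\tau^{\rm I}$ has a counterpart in System I that occurs no later. Since $\sigma$ is common to both systems, (13) gives $\partial\Psi_n^K/\partial x_i\ge0$. This completes the induction.

*Step 3: Average cost.* Restrict attention to integer ages. As $K\to\infty$, value iteration converges to the optimal discounted value $V_\beta$, and the monotonicity is preserved.

Let $o$ be the state with AoI $1$ and all servers idle. For every state $\boldsymbol x$ at the beginning of a slot,
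$$0\le V_\beta(\boldsymbol x)-V_\beta(o)\le C(\boldsymbol x)<\infty,\tag{14}$$
where $C$ does not depend on $\beta$. For the lower bound, a system started at $o$ can imitate any policy from $\boldsymbol x$ by simulating the initial packets, and its AoI is no larger.

For the upper bound, wait until all servers are idle. Then send packets one at a time until one takes a single slot. This reaches $o$ after a time with a geometric tail, and so at a finite expected cost $C(\boldsymbol x)$. Applying the same procedure from $o$ shows that $(1-\beta)V_\beta(o)$ is bounded.

Along some sequence $\beta\uparrow1$, we therefore have $(1-\beta)V_\beta(o)\to J^*$ and $V_\beta-V_\beta(o)\to h\ge0$ pointwise. Each state has finitely many successors, so
$$J^*+h(\boldsymbol x)=\min_{0\le j\le N-n}\Big\{\omega(x_0)+j\lambda+\mathbb E\big[h\big((\boldsymbol x,\mathbf 0_j)^+\big)\big]\Big\},\tag{15}$$
where $\mathbf 0_j$ consists of $j$ zeros. The functions $\Psi$ also converge, to nondecreasing limits $\Psi_n$. The rule that starts packets while $\Psi_n\ge\lambda$ attains the minimum in (15).

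Summing (15) and using $h\ge0$ shows that this rule has average cost at most $J^*$. By the Abelian theorem, every policy has average cost at least $\limsup_{\beta\uparrow1}(1-\beta)V_\beta(\boldsymbol x)\ge J^*$.

Finally, define
$$\Theta_n(\boldsymbol\gamma)=\min\{t\ge\textstyle\max_j\gamma_j:\ \Psi_n(t\mathbf1-\boldsymbol\gamma)\ge\lambda\}.$$
Monotonicity of $\Psi_n$ gives (a) and (c). Property (b) holds because the servers are identical and an obsolete packet cannot reduce the AoI. ∎

For the dual-queue system, the optimal policy has a particularly simple form.

**Corollary 1.** *For $N=2$, the policy of Theorem 4 uses a fixed freezing parameter $k_\varnothing$ when both servers are idle. When one is busy, it uses a parameter $k(j)$, where $j=(\gamma_1-\gamma_0)^+$, and*
$$k(j+1)\le k(j)\le k(j+1)+1 .$$

*Proof.* We have $k(j)=\min\{x\ge0:\Psi_1(x+j,x)\ge\lambda\}$. The two inequalities follow from monotonicity in the first and second coordinates, respectively. ∎

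The policy of [14] is the case $k(j)\equiv k_\varnothing=k$. We now determine when that family contains an optimal policy for the mean AoI.

**Theorem 5.** *Consider the mean AoI with $N\ge2$ identical geometric servers and $0<p<1$.*

*(a) ZW is optimal if and only if*
$$\frac{q^{N-1}}{1-q^N}\ge\sum_{y\ge1}y\,q^{Ny}(1+py)^{N-1}.\tag{16}$$

*(b) Fixed freezing with $k\ge1$ is never optimal.*

*Proof.* Here $u(y)=q^y$, and $\varphi_s(y)=z(y)=q^y(1+py)$ for every $s\ge1$. Hence $S=N\sum z^{N-1}(z-u)$, and (16) states that $U\ge S$. If it fails, (2) and (7) show that ZW is suboptimal.

Suppose that $U\ge S$. Condition on any history up to slot $j$, fix the other decisions in that slot, and follow ZW afterwards. Postponing one start from $j$ to $j+1$ has the following effects.

- Queries before $j$ wait no less.
- Query $j$ waits at least $U/N$ longer in expectation, since every other server's tail is at least $u$.
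- Query $j+1$ gains at most $S/N$, since every other server's tail is $u$ or $z$, and $u\le z$.
- The waiting times of later queries are unchanged in distribution.

Thus a postponement cannot reduce the total expected waiting time.

Given any policy, follow it before slot $j$ and follow ZW from then on. Increasing $j$ from $0$ to $K$ cannot reduce the expected waiting time of the queries up to $K$. For $j=0$, this quantity is $gK+O(1)$. For $j=K$, each of the $\Delta(K)$ queries pending at $K$ waits at most $2/p$ further slots in expectation. Therefore
$$\sum_{t<K}\mathbb E[\Delta(t)]+\frac2p\,\mathbb E[\Delta(K)]\ge gK-O(1).$$
If the policy has finite mean AoI, then $\mathbb E[\Delta(K)]$ is bounded along a subsequence. Its mean AoI is therefore at least $g$, which proves (a).

For (b), apply the coupling of Theorem 4 at the state $(x_0,0)$ with $i=0$. With probability at least $pq$, we have $\tau^{\rm I}=1<\tau^{\rm II}$. By (13), $\Psi_1(x_0,0)$ grows with slope at least $pq$. When all servers are idle and the AoI is large, starting exactly one packet therefore exceeds the minimum in (15) by at least $1$.

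Fixed freezing takes this action with positive frequency. From any state, with probability bounded below, no packet is received for a long fixed interval and then all $N$ are received together. Under fixed freezing, $\mathbb E[h]$ also stays bounded, because $\mathbb E[\Delta(t)]$ is bounded and $C(\boldsymbol x)=O(1+x_0)$ in (14). Summing (15) along this policy shows that its mean AoI exceeds $J^*$. ∎

## VI. Numerical Results

The values below follow from the preceding formulas.

For two geometric servers, (16) reduces to
$$2q^3+2q^2+q\le1 .$$
Thus ZW is optimal exactly up to a mean service time of about $1.788$ slots. Above that value, no fixed freezing parameter, including zero, is optimal.

For general $N$, Theorem 1 shows that ZW optimality requires $q<2/3$. The term $y=1$ in (16) then requires $q\le\frac95(\frac34)^{N-1}$. The region in which ZW is optimal shrinks exponentially with the number of servers.

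Lemma 1 also explains a threshold observed in [14]. With $N=2$ and $k=1$, a hold occurs whenever both servers are idle, and the mean AoI at those slots is $p+qm$. Averaging $d(A)$ over these slots shows that $k=1$ beats ZW exactly when $(p+qm)U<S$. Equivalently,
$$q^4-q^3-2q^2-q+1<0 .$$
The boundary is at a mean of about $1.925$ slots, consistent with the value of about $2$ found numerically there.

For $N=2$ and $p=1/2$, we have $U=2/3$, $S=22/27$, and $d(1)=-2/27$. The mean cycle length in (7) is $11/3$. The resulting mean ages are as follows.

| Policy | Mean AoI |
|---|---|
| ZW | $53/27\approx1.9630$ |
| Fixed freezing with $k=1$ | $317/162\approx1.9568$ |
| Hold one server when both are idle and $\Delta=1$ | $577/297\approx1.9428$ |

## VII. Conclusions

We studied whether to update or wait with identical parallel servers. Under the stated moment and regularity assumptions, ZW is never optimal in continuous time. In discrete time with a common start, it can be optimal only when the mean service time is below three slots. For two servers with the densities of Theorem 3, a small fixed freezing period always improves on ZW. For geometric service times, freezing is exactly optimal once its timer may depend monotonically on the generation times.

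Theorems 1 and 2 give a strict improvement, but no lower bound on its size that is uniform over distributions. Theorem 4 determines the form of an optimal policy, while its thresholds must still be computed from (15). We have not determined the smallest constant that can replace three in Theorem 1, which lies between $1.78$ and $3$. Heterogeneous servers, and the exact optimal policy for non-memoryless service times, are left open.
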